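# The Small-Risk Limit of the Interest Rate in Continuous-Time Economies with Limited Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the state prices generated by the dual of a continuous-time risk-sharing problem in which nobody can commit. Finitely many risk-averse agents have a common discount rate $\rho$. Their incomes are bounded functions of a small, trendless noise, and idiosyncratic risk never dies out. If the noise is Brownian, the interest rate converges to $\rho/3$ as the noise vanishes. This limit does not depend on the number of agents, their risk aversion, their Pareto weights, or the covariance of their incomes. For self-similar noise with exponent $H\in(0,1)$, the limit is $\rho(1-H)/(1+H)$. This holds if the noise has stationary ergodic increments and finite moments, as fractional Brownian motion does, or is a symmetric stable Lévy process. We also compute the small-risk limit of the long-run decay rate of state prices in two examples of Miao and Zhang (2015), one of which has income growth.

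*JEL Classification:* C61, D52, D86, E43

*Keywords:* limited commitment, interest rate, duality, singular control, self-similar processes

## 1 Introduction

Limited commitment is a standard explanation of low risk-free rates (Kehoe and Levine (1993), Alvarez and Jermann (2000, 2001)). Debts must be small enough to be repaid voluntarily, and the interest rate falls until savers are content with the claims on offer. Because income risk drives this mechanism, one might expect it to fade when risk is small.

Miao and Zhang (2015) solve a continuous-time model of limited commitment by duality. Their dual problem chooses two increasing processes, which act as the Pareto weights of the two parties. Consumption depends on the ratio of the weights, and their analysis concerns this ratio. The common level of the weights also has a meaning. A weight times discounted marginal utility is the state price, so growth in the weights lowers the interest rate. We ask how fast the weights grow when risk is small.

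Our main result is that their growth rate has a positive limit that depends only on the discount rate $\rho$ and the roughness of income paths. We consider any finite number of equally patient agents with bounded, trendless incomes, and we assume that idiosyncratic risk is present after every history. Under Brownian noise, the limiting growth rate is $2\rho/3$ and the limiting interest rate is $\rho/3$. Consumption converges to its riskless level, yet a perpetuity costs three times as much as under full commitment.

The number one third comes from Brownian scaling. For a class of self-similar noises with exponent $H\in(0,1)$, the limit is
$$r=\frac{1-H}{1+H}\,\rho .$$
The class contains fractional Brownian motions and symmetric stable processes with index between one and two. We prove that every solution of the dual problem yields this limit, and that bond and perpetuity prices converge accordingly. The proof needs no Markov property and no closed-form contract.

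The reason lies in a trade-off within the dual problem. The weights must follow the agents' marginal utilities in autarky, but they can only rise. Following more closely reduces the current loss and makes the weights grow faster, which scales up all later losses. When risk is small, the loss is a constant times a power of the growth rate. Preferences and covariances affect only the constant, so they do not affect the best growth rate.

We also study the two-sided examples of Miao and Zhang, whose incomes are unbounded. Without income growth, the long-run decay rate of state prices tends to $\rho/3$ in both. With growth, we obtain a different explicit limit.

**Related Literature.** Cumulative multipliers are due to Marcet and Marimon (2019). The continuous-time dual, and the perturbation argument that recovers a contract from it, are those of Miao and Zhang (2015). Zervos (n.d.) applies duality to two agents with mean-reverting endowment shares. Alvarez and Jermann (2000) relate constrained efficiency to high implied interest rates, and Chien and Lustig (2010) express the pricing kernel through the growth of Pareto weights. Krueger and Uhlig (2024) derive a closed-form interest rate in a continuous-time production economy with two-state Poisson income and logarithmic utility. To our knowledge, the limit found here is new even for two agents and Brownian noise.

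The closest mathematical work concerns tracking with small adjustment costs. Cai, Rosenbaum, and Tankov (2017) treat Itô targets, and Autran (2026) treats scalar fractional Brownian targets. Our auxiliary tracking problem follows Autran's in its use of terminal resets, concatenation, and scaling. In those papers the price of adjustment is given. Here it is endogenous, and finding it is the problem. Adjustment multiplies later losses by a random factor, so we need a lower bound that holds in probability as well as in expectation. Our targets are also multidimensional and may have infinite variance.

## 2 Limited Commitment with Small Risk

There are $N\ge2$ agents with discount rate $\rho>0$. Let $\{\xi_t\}_{t\in\mathbb R}$ be a càdlàg process in $\mathbb R^d$ with $\xi_0=0$, defined on its canonical space. The filtration $\{\mathcal F_t\}$ is the usual augmentation of the one generated by past increments. The shift $\Theta_t$ maps $\xi$ to $\xi_{t+\cdot}-\xi_t$. Agent $i$ has utility function $u_i$ and income
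$$Y^i_t=y_i(Z_t),\qquad Z_t=\varepsilon\xi_t ,$$
where $\varepsilon>0$ measures the size of risk.

**Assumption 1** *Each $u_i$ is $C^2$ on $(0,\infty)$, with $u_i'>0$, $u_i''<0$, and $u_i'(0+)=\infty$. Each $y_i$ is Lipschitz, is $C^1$ near zero, and takes values in a compact subset of $(0,\infty)$.*

**Assumption 2** *For some $H\in(0,1)$, one of the following holds.*

*(a) For every $k>0$, $\{\xi_{kt}\}$ has the law of $\{k^H\xi_t\}$. The shifts preserve the law of $\xi$, the shift $\Theta_1$ is ergodic, and $\sup_{[0,1]}|\xi|$ has finite moments of all orders.*

*(b) $\xi$ is a symmetric stable Lévy process with index $1/H\in(1,2)$.*

Scale the utilities so that $u_i'(y_i(0))=1$, and define log marginal utility in autarky by
$$a_i(z)=\ln u_i'(y_i(z)).$$
The map $a$ is bounded and Lipschitz, and $a(0)=0$. For a vector $w$, let $|w|$ be its $\ell^1$ norm, $\bar w$ the average of its coordinates, and $\|w\|=\max_iw_i-\min_iw_i$. Write $\mathbf 1=(1,\dots,1)$.

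The last assumption says that idiosyncratic risk never dies out.

**Assumption 3** *There is $c_0>0$ such that, for all small $\varepsilon$, all $t\ge0$ and $h\in(0,1]$, and every $\mathcal F_t$-measurable vector $v$,*
$$P\big(\|a(Z_{t+h})-v\|\ge c_0\varepsilon h^H\mid\mathcal F_t\big)\ge c_0 .$$

All three assumptions hold if utilities are as above and incomes are independent Brownian motions, each started between two positive barriers and reflected at them. Appendix B verifies this and gives fractional and stable examples.

An allocation is a positive, progressively measurable process $C$ with $\sum_iC_t^i=\sum_iY_t^i$. It is *sustainable* if
$$S^i_t\equiv E_t\int_t^\infty e^{-\rho(s-t)}\big[u_i(C^i_s)-u_i(Y^i_s)\big]ds\ge0\qquad\text{for all } i,\ t\ge0. \tag{1}$$
Take positive Pareto weights $\lambda$, normalized by $\max_i\lambda_i=1$. They may depend on $\varepsilon$.

**Primal problem:**
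$$V_\varepsilon=\sup\Big\{\sum_i\lambda_iES_0^i:\ C\text{ is sustainable}\Big\}. \tag{2}$$

### 2.1 Duality

For $X\in(0,\infty)^N$, define
$$\Phi(X,z)=\max\Big\{\sum_iX^i\big[u_i(c_i)-u_i(y_i(z))\big]:\ \sum_ic_i=\sum_iy_i(z)\Big\},$$
and let $c(X,z)$ be the unique maximizer. The function $\Phi$ is nonnegative. It is convex and homogeneous of degree one in $X$, and it vanishes exactly when $\|\ln X+a(z)\|=0$.

Let $\mathcal I(\lambda)$ be the set of adapted, right-continuous, coordinatewise nondecreasing processes with $X_0\ge\lambda$ and $E\int_0^\infty e^{-\rho t}|X_t|dt<\infty$.

**Dual problem:**
$$\inf_{X\in\mathcal I(\lambda)}D(X),\qquad D(X)=E\int_0^\infty e^{-\rho t}\Phi(X_t,Z_t)\,dt. \tag{3}$$

This is the dual of Miao and Zhang with $N$ agents and with autarky values moved into the flow payoff. A solution defines an allocation and a state price by
$$C_t=c(X_t,Z_t),\qquad \pi_t=e^{-\rho t}X^i_t\,u_i'(C^i_t). \tag{4}$$
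The first-order conditions for $c$ make $\pi_t$ independent of $i$.

**Proposition 1** *Under Assumptions 1–3, problem (3) has a solution for all small $\varepsilon$. For every solution $X$, the allocation in (4) solves (2), and $V_\varepsilon=D(X)$. Moreover, $C^i$ is optimal for agent $i$ among bounded plans that satisfy his participation constraints and cost no more than $C^i$ at the prices $\pi$.*

Thus $(C,\pi)$ is a Kehoe–Levine equilibrium with transfers.

### 2.2 The Riskless Benchmark

Under full commitment the weights are constant, and the interest rate tends to $\rho$ as $\varepsilon\to0$. Under limited commitment with $\varepsilon=0$, every process $X_t=e^{gt}\mathbf 1$ with $0\le g<\rho$ has $D(X)=0$. Nobody can borrow in that economy, and every interest rate in $(0,\rho]$ supports autarky. The riskless economy therefore does not tell us which rate, if any, small risk selects.

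### 2.3 Heuristic Derivation of the Interest Rate

The argument in this subsection is informal and is not used in the proofs. Put
$$\theta=\varepsilon^{1/(1-H)},\qquad p=\frac{2H}{1-H}.$$
Suppose that the weights keep $\|\ln X_t+a(Z_t)\|$ of order $b$. The noise moves by $b$ in a time of order $(b/\varepsilon)^{1/H}$, and each such move raises the log weights by about $b$. The weights then grow at a rate $g$ of order $b(\varepsilon/b)^{1/H}$. The loss per unit of weight is of order $b^2$, that is, of order $\theta^2g^{-p}$. For some constant $\kappa$, we expect
$$D(X)\approx\kappa\theta^2\int_0^\infty e^{-\rho t}e^{gt}g^{-p}dt=\frac{\kappa\theta^2}{g^p(\rho-g)}.$$
The minimum is at $g=\rho p/(1+p)$, whatever the values of $\kappa$ and $\theta$. The interest rate is then $\rho-g=\rho/(1+p)$.

### 2.4 The Limiting Interest Rate

We first define $\kappa$. Let $A=Da(0)$, $\eta=A\xi$, $\gamma_i=-u_i''(y_i(0))$, and
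$$q(w)=\max\Big\{\sum_i\big(w_iv_i-\tfrac12\gamma_iv_i^2\big):\ \sum_iv_i=0\Big\}.$$
This quadratic form lies between two positive multiples of $\|w\|^2$.

A *control* on $[0,T]$ is an adapted, right-continuous, nondecreasing process $x$ in $\mathbb R^N$, with an arbitrary $\mathcal F_0$-measurable initial value. It is a *cycle* if $x_0\ge0$, $\|x_T+\eta_T\|=0$, and its loss rate and growth rate
$$Q=\frac1T E\int_0^Tq(x_s+\eta_s)\,ds,\qquad G=\frac1TE\bar x_T$$
are finite. Let $\kappa$ be the infimum of $QG^p$ over cycles of all lengths with $G>0$. It does not depend on $\rho$.

**Theorem 1 (small-risk limit)** *Suppose that Assumptions 1–3 hold, and set*
$$r=\frac{1-H}{1+H}\,\rho,\qquad g=\rho-r .$$
*For each small $\varepsilon$, take any normalized positive Pareto weights and any solution $X^\varepsilon$ of (3), with state price $\pi^\varepsilon$. The following hold as $\varepsilon\to0$.*

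*(i) For each $t>0$, $X_t^\varepsilon\to e^{gt}\mathbf 1$ and $\pi_t^\varepsilon\to e^{-rt}$ in $L^1$. In addition, $E\int_0^\infty|\pi^\varepsilon_t-e^{-rt}|\,dt\to0$.*

*(ii) For $0<t<s$, bond and perpetuity prices converge in probability:*
$$\frac{E_t\pi_s^\varepsilon}{\pi_t^\varepsilon}\to e^{-r(s-t)},\qquad \frac{E_t\int_t^\infty\pi_v^\varepsilon\,dv}{\pi_t^\varepsilon}\to\frac1r .$$

*(iii) We have $0<\kappa<\infty$ and $V_\varepsilon/\theta^2\to\kappa/(rg^p)$.*

The limiting yield curve is flat. Its level is $\rho/3$ for Brownian motion, $3\rho/5$ for fractional Brownian motion with $H=1/4$, and $\rho/5$ for a stable process with index $3/2$. In the Brownian case the gains from trade are of order $\varepsilon^4$, while the effect on prices is of order one.

The proof has three parts. We construct weights that attain the value suggested in Section 2.3. We then show that, with probability close to one, no weights do appreciably better on any fixed time interval. Finally, we show that this leaves a strictly convex problem for the limiting path of the weights, whose only solution is constant growth.

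### 2.5 Why Does Roughness Matter?

Small noise of finite variation selects no rate at all.

**Proposition 2** *Suppose that Assumption 1 holds and $\xi$ is a Lévy process of finite variation. For small $\varepsilon$, autarky is the only sustainable allocation. For every $r'\in(0,\rho]$, there are solutions of (3) whose state prices converge to $e^{-r't}$ in $L^1$ for each $t$.*

The first statement is a continuous-time form of the high-implied-interest-rate argument of Alvarez and Jermann (2000). With finite variation, the weights can follow marginal utilities exactly, and further common growth costs nothing. Under Assumptions 2 and 3, exact tracking is impossible. Growth then has both a cost and a benefit, and their balance determines the interest rate.

## 3 Two Explicit Examples

Examples II and III of Miao and Zhang have unbounded incomes and are not covered by Theorem 1. We work directly with their solutions. In each example, let
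$$r_\sigma=-\lim_{t\to\infty}t^{-1}\ln\pi_t$$
be the almost sure decay rate of the state price, where $\sigma$ is income volatility.

### 3.1 Exponential Utility

In their Example III, two agents have utility $-e^{-\gamma c}$ and incomes $\sigma B_t$ and $-\sigma B_t$, where $B$ is a standard Brownian motion.

**Proposition 3** *In this example, $r_\sigma\to\rho/3$ as $\sigma\to0$.*

### 3.2 Growing Income

In their Example II, a risk-neutral principal insures an agent with utility $c^\alpha/\alpha$, where $0\ne\alpha<1$. The agent's income follows $dY_t=\mu Y_tdt+\sigma Y_tdB_t$. Define
$$\chi(u)=\frac1u-\frac1{e^u-1},\qquad\chi(0)=\frac12 .$$
This is the mean of the density on $[0,1]$ proportional to $e^{-uv}$, so it decreases strictly from one to zero.

**Proposition 4** *In this example, suppose that $\rho>\max\{0,\mu,\alpha\mu\}$. If $\mu=0$, then $r_\sigma\to\rho/3$ as $\sigma\to0$. If $\mu\ne0$, then*
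$$r_\sigma\to\rho-\frac{(1-\alpha)\mu}{e^u-1},\qquad\text{where}\quad\chi(u)=\frac{\sqrt{\rho-\mu}}{\sqrt{\rho-\mu}+\sqrt{\rho-\alpha\mu}} .$$

The limit is always strictly below $\rho$. It equals about $0.032$ at Miao and Zhang's parameter values $\rho=0.04$, $\mu=0.02$, and $\alpha=-2$. A trend in relative marginal utilities therefore changes the limit and makes it depend on risk aversion.

## 4 Conclusion

For equally patient agents with bounded, trendless incomes and persistent exposure to self-similar risk, we have shown that the interest rate tends to $\rho(1-H)/(1+H)$ under Assumptions 1–3. Limited commitment can thus have a large effect on asset prices when its effect on consumption is negligible.

We have not obtained a rate of convergence or treated the Cauchy process, which lies between Theorem 1 and Proposition 2. Proposition 4 suggests a further limit theorem for economies with trends or unequal discount rates.

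## Appendices

## A Proofs

The symbol $\lesssim$ denotes inequality up to a constant independent of $\varepsilon$ and $\lambda$. For a process $X$, write
$$\Phi_t=\Phi(X_t,Z_t),\qquad w_t=\ln X_t+a(Z_t),\qquad \ell_t=\frac1N\sum_i\ln X^i_t .$$

**Lemma 1** *Let $w=\ln X+a(z)$, and let $\ell$ be the average of the $\ln X^i$.*

*(i) $|X|\min\{\|w\|^2,1\}\lesssim\Phi(X,z)\lesssim|X|\,\|w\|^2$.*

*(ii) $\Phi(X,z)=(1+o(1))\,e^{\ell}q(w)$ as $|z|+\|w\|\to0$.*

**Proof:** By homogeneity, take $\bar w=0$. Let $\gamma_i(z)$ be absolute risk aversion at $y_i(z)$. It is bounded and bounded away from zero. In terms of the transfers $v=c-y(z)$, the objective defining $\Phi$ equals
$$\sum_ie^{w_i}\big[v_i-\tfrac12(1+o(1))\gamma_i(z)v_i^2\big]\qquad\text{as }v\to0,$$
uniformly in $z$. As $w\to0$, the maximizing $v$ tends to zero uniformly in $z$, because $y(z)$ stays in a compact set. Hence $\Phi=(1+o(1))q_z(w)$, where $q_z$ is $q$ with $\gamma_i(z)$ in place of $\gamma_i$. This proves (ii), and it proves (i) for $\|w\|\le\delta$ with some $\delta>0$.

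For $\|w\|>\delta$, the upper bound follows from $\Phi\lesssim|X|$. For the lower bound, move a small fixed amount from the agent with the smallest $w_i$ to the agent with the largest. The gain is at least a constant times $e^{\max w_i}$, which is comparable to $|X|$. Q.E.D.

**Lemma 2** *For small $\varepsilon$, uniformly over $X\in\mathcal I(\lambda)$ and $t\ge0$,*
$$e^{-\rho t}|X_t|\lesssim E_t\int_t^\infty e^{-\rho s}|X_s|\,ds\lesssim\theta^{-2}E_t\int_t^\infty e^{-\rho s}\Phi_s\,ds. \tag{A.1}$$

**Proof:** The first inequality holds because $X$ is nondecreasing. For the second, let $k\in(0,1)$ be chosen below, and put
$$h=k\theta,\qquad t_n=t+nh,\qquad b=c_0\varepsilon(h/2)^H=c_0(k/2)^H\theta .$$
Take $\varepsilon$ small enough that $h,b\le1$, and let $s\in[t_n+h/2,t_{n+1}]$. By Assumption 3, the event $\|\ln X_{t_n}+a(Z_s)\|\ge b$ has conditional probability at least $c_0$ given $\mathcal F_{t_n}$. On this event there are two cases.

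If $\|w_s\|\ge b/2$, Lemma 1 gives $\Phi_s\gtrsim b^2|X_{t_n}|$.

If $\|w_s\|<b/2$, every coordinate of $X_s$ is comparable to $|X_s|$. Also $\|\ln X_s-\ln X_{t_n}\|\ge b/2$, so some coordinate has grown by a factor of at least $e^{b/2}$. Hence $|X_{t_{n+1}}|-|X_{t_n}|\gtrsim b|X_{t_n}|$.

Let $M_n=E_t|X_{t_n}|$. Taking expectations and averaging over $s$ gives
$$\frac{2}{hb^2}E_t\int_{t_n}^{t_{n+1}}\Phi_s\,ds+\frac{M_{n+1}-M_n}{b}\ge c_1M_n,$$
with $c_1>0$ independent of $k$ and $\varepsilon$. Multiply by $e^{-\rho t_n}$ and sum over $n$. The sum $\Sigma=\sum_ne^{-\rho t_n}M_n$ is finite because $X\in\mathcal I(\lambda)$. The second terms add up to at most $(e^{\rho h}-1)\Sigma/b\lesssim k^{1-H}\Sigma$. Fix $k$ so small that this is at most $c_1\Sigma/2$. Then
$$E_t\int_t^\infty e^{-\rho s}\Phi_s\,ds\gtrsim b^2h\Sigma\gtrsim\theta^2E_t\int_t^\infty e^{-\rho s}|X_s|\,ds .$$
Q.E.D.

**Proof of Proposition 1:** Consider a bounded plan for agent $i$ that satisfies (1). Its flow gain $f^i_t=u_i(C_t^i)-u_i(Y_t^i)$ is bounded above. For $X\in\mathcal I(\lambda)$, set $X_{0-}=\lambda$. Fubini's theorem and optional projection give
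$$E\int_0^\infty e^{-\rho t}X^i_tf^i_t\,dt=\lambda_iES^i_0+E\int_{[0,\infty)}e^{-\rho t}S_t^i\,dX_t^i\ \ge\ \lambda_iES_0^i. \tag{A.2}$$
Summing over $i$ for a sustainable allocation yields $V_\varepsilon\le D(X)$.

By Lemma 2, a minimizing sequence for (3) is bounded in $L^1(e^{-\rho t}dt\otimes P)$. By the theorem of Komlós (1967), such a sequence has a subsequence whose Cesàro means converge almost everywhere to an integrable limit. Choose a countable dense set of dates at which convergence is almost sure, and take right limits along it. This gives a process in $\mathcal I(\lambda)$ to which the means converge at all of its positive continuity times. Convexity and Fatou's lemma show that it solves (3).

Now let $X$ be any solution, and let $f$ be the flow gain from (4). The gradient of $\Phi$ in $X$ is $f$. Add $\delta1_B1_{[t,\infty)}$ to $X^i$, where $B\in\mathcal F_t$, and let $\delta\downarrow0$. This gives $E[1_BS_t^i]\ge0$, so $C$ is sustainable. Next, replace $X$ by $X+\delta(\lambda-X)$. Since $X_t\cdot f_t=\Phi_t$, this gives $\sum_i\lambda_iES_0^i\ge D(X)$. In both cases the difference quotients are monotone in $\delta$ and have an integrable upper bound, so the limits pass through the integrals. Hence $C$ is optimal, and (A.2) is an equality for each $i$.

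Some agent consumes at least the lower bound on incomes, so
$$\pi_t\lesssim e^{-\rho t}|X_t|. \tag{A.3}$$
For another bounded plan $\tilde C^i$ satisfying (1), concavity and (A.2) give
$$\lambda_i(E\tilde S^i_0-ES^i_0)\le E\int_0^\infty\pi_t(\tilde C^i_t-C^i_t)\,dt .$$
This proves the last claim. Q.E.D.

We now prepare the proof of Theorem 1. Four elementary facts will be used.

First, scaling shows that every shift $\Theta_T$ with $T>0$ is ergodic. Also $E\xi_t=0$, because $2E\xi_t=E\xi_{2t}=2^HE\xi_t$.

Second, for $t\ge0$ write $\xi=\xi'+\xi''$. In case (a), $\xi''=0$. In case (b), $\xi''$ is the sum of the jumps larger than a cutoff, and its variation has finite mean. In both cases $\xi'$ has stationary increments and $\sup_{[0,1]}|\xi'|$ has all moments. For integers $n\ge1$ and every $m\ge2$, we have $E|\xi'_n|^m\lesssim n^{mH}$. In case (b) this holds because $\xi'_n$ is a sum of independent centered variables and $H>1/2$.

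Third, from a position $x$, a nonnegative jump with average at most $\|x-x'\|$ reaches $x'$ plus a multiple of $\mathbf 1$. We call this a *reset*. The control
$$x_s^\circ=-A\xi''_s+\operatorname{Var}_{[0,s]}(A\xi'')\,\mathbf 1,$$
where $\operatorname{Var}$ denotes total variation, has finite expected loss and growth. A terminal reset turns it into a cycle, so $\kappa<\infty$.

Fourth, scaling time by $k$ and space by $k^H$ turns a cycle with rates $(Q,G)$ into one with rates $(k^{2H}Q,k^{H-1}G)$. This leaves $QG^p$ unchanged.

For a price $\omega>0$, define
$$\psi(\omega)=\inf_{G>0}\big(\kappa G^{-p}+\omega G\big),\qquad R(x)=\int_0^Tq(x_s+\eta_s)\,ds+\omega(\bar x_T-\bar x_0).$$
Every cycle satisfies $Q+\omega G\ge\psi(\omega)$. If $G=0$, add a small common drift to see this.

**Lemma 3** *For all $\omega,\delta>0$, there are $T$ and $M$ such that every control on $[0,T]$ satisfies $E[R(x)\wedge M]\ge(\psi(\omega)-\delta)T$.*

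**Proof:** *Step 1.* We first bound the untruncated cost. Let $T>4$ and suppose that $ER(x)\le\psi(\omega)T$. There are deterministic times $s_1\le\sqrt T$ and $s_2\ge T-\sqrt T$ at which $Eq(x+\eta)\le\psi(\omega)\sqrt T$. At both times, $E\|x+\eta\|=O(T^{1/4})$. Consider
$$x_{s_1+s}+\eta_{s_1}-\min_i(x^i_{s_1}+\eta^i_{s_1})\mathbf 1,\qquad0\le s\le s_2-s_1 .$$
After a terminal reset, this is a cycle for the noise shifted by $s_1$. Therefore
$$ER(x)+O(T^{1/4})\ge(T-2\sqrt T)\psi(\omega).$$
Fix $T$ so large that $J\equiv\inf_xER(x)\ge(\psi(\omega)-\delta/2)T$.

*Step 2.* Constants may now depend on $T$ and $\omega$, but not on $x$ or $M$. It suffices to treat controls with $E[R(x)\wedge M]\le J$. Put
$$\Gamma_s=\|x_0\|+\bar x_s-\bar x_0+\sup_{[0,s]}\|\eta\|.$$
We have $\|x_s-x_0\|\le N(\bar x_s-\bar x_0)$, and $q(x_s+\eta_s)\le R(x)/T$ at some time. Hence $\Gamma_T\lesssim1+R(x)+\sup_{[0,T]}\|\eta\|$, and $E[\Gamma_T\wedge M]\lesssim1$. Integrating the tail of $\Gamma_T$ over $[M^{1/4},M^{1/3}]$ shows that some $K$ in this interval satisfies
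$$K\,P(\Gamma_T>K)\lesssim1/\ln M .$$

Let $\tau=\inf\{s\le T:\Gamma_s>K\}$. Define $x'$ by following $x$ strictly before $\tau$, resetting to $x^\circ$ at $\tau$, and following the increments of $x^\circ$ afterward. If $\tau=0$, take $x'=x^\circ$. The cost incurred before $\tau$ is at most $R(x)$. It is also $O(K^2)$, hence at most $M$ for large $M$. The reset has average size at most $N(K+\bar x_T^\circ)$. Thus
$$R(x')\le R(x)\wedge M+\text{const}\cdot1_{\{\Gamma_T>K\}}\big(K+R(x^\circ)\big).$$
The expectation of the last term tends to zero as $M\to\infty$, uniformly in $x$. Since $ER(x')\ge J$, the lemma follows. Q.E.D.

From here through the proof of Theorem 1, we realize the state as $Z_t=\theta\xi_{t/\theta}$, with information $\mathcal F_{t/\theta}$ at date $t$. Since $\varepsilon\theta^H=\theta$, this changes no distribution.

**Lemma 4** *Fix $0\le t<t'$ and $\omega,\delta>0$. For any family $X^\varepsilon\in\mathcal I(\lambda)$, with probability tending to one,*
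$$\theta^{-2}\int_t^{t'}e^{-\ell_s}\Phi_s\,ds+\omega(\ell_{t'}-\ell_t)\ge(\psi(\omega)-\delta)(t'-t). \tag{A.4}$$

**Proof:** Take $T$ and $M$ from Lemma 3 with $\delta/2$ in place of $\delta$. For each block $[n\theta T,(n+1)\theta T]\subset[t,t']$, put
$$x^n_s=\theta^{-1}\big[\ln X_{\theta(nT+s)}+a(\theta\xi_{nT})\big],\qquad\eta^n_s=\eta_{nT+s}-\eta_{nT}.$$
Then $x^n$ is a control for the shifted noise. Let $R_n$ be its cost. Let $\hat R_n$ be the same expression with $q(x^n_s+\eta^n_s)$ replaced by $\theta^{-2}e^{-\ell}\Phi$ at date $\theta(nT+s)$. The left side of (A.4) is at least $\theta\sum_n\hat R_n$.

Let $j=\operatorname{ess\,inf}_xE[R(x)\wedge M\mid\mathcal F_0]$. Controls can be pasted along events in $\mathcal F_0$, so $Ej=\inf_xE[R(x)\wedge M]$. Moreover,
$$E[R_n\wedge M\mid\mathcal F_{nT}]\ge j\circ\Theta_{nT}.$$
The weak law for bounded martingale differences and the ergodic theorem yield
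$$\theta\sum_nR_n\wedge M\ge(\psi(\omega)-\delta/2)(t'-t)-o_P(1). \tag{A.5}$$

It remains to compare $\hat R_n$ with $R_n$. Work on the event $\sup_{[0,t']}|Z|\le\sqrt\varepsilon$, whose probability tends to one. Fix $K$, and call a block *tame* if $\sup_{s\le T}|\xi_{nT+s}-\xi_{nT}|\le K$. Since $a$ is $C^1$ near zero, $w/\theta=x^n+\eta^n+o(1)$ uniformly on tame blocks.

Suppose that a tame block has $\hat R_n\le M$. Then $x^n$ moves by at most $NM/\omega$. By Lemma 1(i), for small $\varepsilon$, $\|w\|/\theta$ is bounded by a constant at some time in the block. It is therefore bounded by a constant throughout the block. Lemma 1(ii) now gives $\hat R_n=R_n+o(1)$, uniformly.

Thus $\hat R_n\ge R_n\wedge M-o(1)$ on every tame block. The other blocks have limiting frequency $P(\sup_{[0,T]}|\xi|>K)$, and each contributes at most $\theta M$ to (A.5). Taking $K$ large proves the lemma. Q.E.D.

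**Lemma 5** *$\limsup_{\varepsilon\to0}V_\varepsilon/\theta^2\le v^*\equiv\kappa/(rg^p)$.*

**Proof:** *Step 1.* We construct a slowly moving approximation $\zeta$ of $\xi$. Let $z_0=0$, and keep $z$ constant between integer times. At each positive integer time, move each coordinate of $z$ as close to that of $\xi'$ as a step of size at most $v$ allows. In each coordinate,
$$|\xi'_n-z_n|\le\max_{0\le k\le n}\big(|\xi'_n-\xi'_{n-k}|-vk\big).$$
To see this, go back to the last integer time at which the error was zero or had the opposite sign. The right side exceeds $b\ge1$ with probability at most a constant times
$$\sum_{k\ge1}k^{mH}(b+vk)^{-m}\lesssim b^{1-(1-H)m}.$$
Put $\zeta=z+\xi''$. Taking $m$ large, we obtain
$$\sup_nE\sup_{[n,n+1]}|\xi-\zeta|^4<\infty,\qquad E\operatorname{Var}_{[0,s]}\zeta\lesssim s. \tag{A.6}$$

Let $\hat Z_t=\theta\zeta_{t/\theta}$ and $L_t=\operatorname{Var}_{[0,t]}a(\hat Z)$. Since $a$ is bounded and Lipschitz,
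$$L_t\le\text{const}\cdot\Big(vt+\sum_{s\le t/\theta}\min\{1,\theta|\Delta\xi''_s|\}\Big).$$
The exponential formula for Poisson sums gives
$$Ee^{4L_t}\le\exp\Big\{\text{const}\cdot t\,\big(v+E\operatorname{Var}_{[0,1]}\xi''\big)\Big\},$$
where the constants depend only on $a$. Choose $v$ small and, in case (b), the jump cutoff large, so that
$$Ee^{4L_t}\le e^{rt}. \tag{A.7}$$

*Step 2.* By scaling, choose a cycle with growth rate $g$ and loss rate $Q\le\kappa g^{-p}+\delta$. Repeat it on successive intervals of length $T$, using the shifted noise and adding the increments. Call the resulting process $x$. It is nonnegative and nondecreasing, and the law of $q(x_s+\eta_s)$ is $T$-periodic in $s$. Because $E\eta_T=0$ and a cycle ends with $\|x_T+\eta_T\|=0$, each coordinate has mean increment $gT$ per cycle. By the ergodic theorem, $\theta x_{t/\theta}\to gt\mathbf 1$ locally uniformly, almost surely.

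Put $\tilde a(z)=a(z)-Az$ and
$$\ln X'_t=\theta x_{t/\theta}-\tilde a(\hat Z_t)+\operatorname{Var}_{[0,t]}\tilde a(\hat Z)\,\mathbf 1 .$$
This process is nonnegative and nondecreasing. By (A.6), $\hat Z\to0$ locally uniformly in probability, and its variation on bounded intervals is bounded in probability. The Lipschitz constant of $\tilde a$ on a ball around zero vanishes with the radius. Hence $\ln X'_t\to gt\mathbf 1$ locally uniformly in probability, and
$$\tau=\inf\{t:\max_i\ln X'^{\,i}_t>gt+1\}$$
tends to infinity in probability. Set $X_t=X'_t$ for $t<\tau$, and
$$\ln X_t=-a(\hat Z_t)+\big(gt+1+\sup|a|+L_t\big)\mathbf 1\qquad\text{for }t\ge\tau .$$
Then $X$ is nondecreasing, $X_0\ge\mathbf 1\ge\lambda$, and $|X_t|\lesssim e^{gt+L_t}$. By (A.7), $X\in\mathcal I(\lambda)$.

*Step 3.* Let $Q_t=q(x_{t/\theta}+\eta_{t/\theta})$ and $\Delta_t=|\xi_{t/\theta}-\zeta_{t/\theta}|$. Up to a multiple of $\mathbf 1$,
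$$w_t=\begin{cases}\theta(x_{t/\theta}+\eta_{t/\theta})+\tilde a(Z_t)-\tilde a(\hat Z_t),&t<\tau,\\ a(Z_t)-a(\hat Z_t),&t\ge\tau.\end{cases}$$
Lemma 1(i) gives $\theta^{-2}e^{-gt}\Phi_t\lesssim Q_t+e^{L_t}\Delta_t^2$.

Use the finite measure $e^{-rt}dt\otimes P$. By periodicity, the processes $Q_t$ are uniformly integrable as $\varepsilon\to0$, and their integrals tend to $Q/r$. By (A.6), (A.7), and Hölder's inequality, $e^{L_t}\Delta_t^2$ is bounded in $L^{4/3}$. Finally, $\theta^{-1}|\tilde a(Z_t)-\tilde a(\hat Z_t)|\to0$ in measure, so Lemma 1(ii) gives $\theta^{-2}e^{-gt}\Phi_t-Q_t\to0$ in measure. Therefore $D(X)/\theta^2\to Q/r$. Since $V_\varepsilon\le D(X)$ and $\delta$ is arbitrary, the lemma follows. Q.E.D.

**Proof of Theorem 1:** Lemma 2 and Proposition 1 give $V_\varepsilon\gtrsim\theta^2$. Hence $\kappa>0$ by Lemma 5. Define
$$m^\varepsilon_t=\theta^{-2}\int_0^te^{-\rho s}\Phi(X^\varepsilon_s,Z_s)\,ds,$$
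so that $Em_\infty^\varepsilon=V_\varepsilon/\theta^2$. Note that $g=pr$ and $\rho=(1+p)r$.

*Step 1.* We pass to a limit. By Lemmas 2 and 5, $E|X_t^\varepsilon|\lesssim e^{\rho t}$. The family $(X_t^\varepsilon,m_t^\varepsilon)$, indexed by positive rational $t$, is therefore tight in the product topology. Let $(X,m)$ be any subsequential limit in law. It is finite and nondecreasing in $t$. By Fatou's lemma, $m_\infty=\lim_tm_t$ satisfies $Em_\infty\le v^*$.

For $t<t'$, Lemma 1(i) and $|X^\varepsilon|\ge1$ imply that $\inf_{[t,t']}\|\ln X^\varepsilon\|\to0$ in probability. Thus the limit satisfies
$$1\le\max_iX^i_t\le\min_iX^i_{t'}. \tag{A.8}$$
Its average log weight $\ell$ is consequently finite and nonnegative. By Lemma 4, almost surely,
$$e^{\rho t'-\ell_t}(m_{t'}-m_t)+\omega(\ell_{t'}-\ell_t)\ge\psi(\omega)(t'-t)$$
for all rational $0<t<t'$ and $\omega>0$. Extend $\ell$ and $m$ to nondecreasing functions on $(0,\infty)$. At points where both are differentiable,
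$$e^{\rho t-\ell_t}\dot m_t\ge\sup_{\omega>0}\big[\psi(\omega)-\omega\dot\ell_t\big]=\kappa\,\dot\ell_t^{-p}.$$
In particular, $\dot\ell_t>0$ for almost every $t$.

*Step 2.* We identify the limit. Put $k_t=e^{-\ell_t/p}$ and $\phi_t=-p\dot k_t=\dot\ell_te^{-\ell_t/p}$. Since $k$ is nonincreasing with values in $(0,1]$, we have $\int_0^\infty\phi\le p$. Let $\phi^*_t=ge^{-rt}$, whose integral is $p$. Step 1 and the tangent inequality for $\phi\mapsto\phi^{-p}$ at $\phi^*_t$ give
$$\dot m_t\ge\kappa e^{-\rho t}\phi_t^{-p}\ge\kappa g^{-p}e^{-rt}-\kappa pg^{-p-1}(\phi_t-\phi_t^*). \tag{A.9}$$
Integrating yields $m_\infty\ge v^*$ almost surely. Since $Em_\infty\le v^*$, equality holds almost surely. Strict convexity then forces $\phi=\phi^*$ almost everywhere. It follows that
$$p(1-k_t)\ge\int_0^t\phi=p(1-e^{-rt}),\qquad pk_t\ge\int_t^\infty\phi=pe^{-rt}.$$
Hence $k_t=e^{-rt}$ and $\ell_t=gt$. By (A.8), $X_t=e^{gt}\mathbf 1$. By (A.9) and $m_\infty=v^*$, we also have $m_t=v^*(1-e^{-rt})$.

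All subsequential limits are the same and deterministic. So $X^\varepsilon_t$ and $m^\varepsilon_t$ converge in probability at rational dates, and by monotonicity at all $t>0$.

*Step 3.* We strengthen the convergence. Since $m^\varepsilon_\infty\ge m^\varepsilon_t$ for every $t$, Step 2 gives $E(v^*-m_\infty^\varepsilon)^+\to0$. With Lemma 5, this implies $m_\infty^\varepsilon\to v^*$ in $L^1$, which proves (iii).

By (A.1), $e^{-\rho t}|X_t^\varepsilon|\lesssim E_tm_\infty^\varepsilon$. Thus $X_t^\varepsilon$ is uniformly integrable and converges in $L^1$. The price $\pi_t^\varepsilon$ is a continuous function of $(X_t^\varepsilon,Z_t)$ that equals $e^{-rt}$ at $(e^{gt}\mathbf 1,0)$. By (A.3), it too converges in $L^1$, and $E\pi^\varepsilon_t\lesssim1$ uniformly in $t$. Finally, (A.1) and (A.3) give
$$\limsup_{\varepsilon\to0}E\int_t^\infty\pi^\varepsilon_s\,ds\lesssim\lim_{\varepsilon\to0}E(m_\infty^\varepsilon-m_t^\varepsilon)=v^*e^{-rt}.$$
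Dominated convergence on bounded intervals completes the proof of (i). Part (ii) follows because conditional expectation is a contraction in $L^1$. Q.E.D.

**Proof of Proposition 2:** Let $L_t=\operatorname{Var}_{[0,t]}a(\varepsilon\xi)$. Then
$$L_t\lesssim\varepsilon t+\sum_{s\le t}\min\{1,\varepsilon|\Delta\xi_s|\}.$$
The Lévy measure integrates $\min\{1,|z|\}$. The exponential formula and dominated convergence therefore give $Ee^{L_t}\le e^{\delta_\varepsilon t}$ with $\delta_\varepsilon\to0$. Define
$$\ln X_t=-a(Z_t)+\big(L_t+(\rho-r')t\big)\mathbf 1 .$$
When $\delta_\varepsilon<r'$, this process belongs to $\mathcal I(\lambda)$ and has $D(X)=0$, so it solves (3). Its state price is $e^{-r't+L_t}$, which converges to $e^{-r't}$ in $L^1$.

Inequality (A.2) uses only Assumption 1. It shows that any sustainable allocation has $E\int_0^\infty e^{-\rho t}X_t\cdot f_t\,dt\ge0$. But $X_t\cdot f_t\le\Phi_t=0$, with equality only at autarky. Q.E.D.

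The last two proofs use a standard fact (Harrison (1985), Chapter 5). Let a Brownian motion with drift $-m$ and variance rate $s^2$ be regulated on an interval of length $w$. Its upper regulator grows almost surely at the long-run rate
$$\frac{m}{e^{2mw/s^2}-1}, \tag{A.10}$$
read as $s^2/(2w)$ when $m=0$. References to Miao and Zhang follow the numbering of their September 2014 version.

**Proof of Proposition 3:** In their solution, $\ln(X^1/X^2)-2\gamma\sigma B$ is regulated on $[\ln b,-\ln b]$, with regulators $\ln X^1$ and $\ln X^2$. Their Proposition 4 shows that $b$ is the unique root in $(0,1)$ of their equation (C.1). With $z=-\frac12\ln b$ and $\beta=\sqrt{2\rho}/(\gamma\sigma)$, that equation reads
$$\tanh(\beta z)=\beta(1-e^{-z}).$$
Put $z=k/\beta^2$. As $\beta\to\infty$, the difference of the two sides times $\beta^3$ converges locally uniformly to $k^2/2-k^3/3$. This changes sign at $k=3/2$, so $\beta^2z\to3/2$.

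By (A.10) and symmetry, each log weight grows at the rate $\gamma^2\sigma^2/(2z)=\rho/(\beta^2z)$, which tends to $2\rho/3$. Since $\pi_t=\gamma e^{-\rho t}\sqrt{X_t^1X_t^2}$, the result follows. Q.E.D.

**Proof of Proposition 4:** Let $m=\mu-\sigma^2/2$. In their solution, $\ln(C/Y)$ has drift $-m$ and is regulated on an interval $[x_1,x_2]$. The state price is $e^{-\rho t}$ times the principal's weight. The log of that weight is $1-\alpha$ times the upper regulator.

*Step 1.* We reduce their boundary conditions to one equation. Let $\beta_1,\beta_2$ be the roots of $\sigma^2\beta^2/2+m\beta=\rho$, and put $\rho_\alpha=\rho-\alpha m-\alpha^2\sigma^2/2$. Define
$$s(x)=\frac{e^{\alpha x}}{\rho\alpha}-\frac1{\alpha\rho_\alpha}+\sum_jA_j(1-\beta_j)e^{(\alpha-\beta_j)x},$$
$$v(x)=\frac1{\rho-\mu}-\frac{e^x}\rho+\sum_jA_j(\beta_j-\alpha)e^{(1-\beta_j)x},$$
$$\Lambda(x)=-\rho\sum_jA_j(1-\beta_j)(\alpha-\beta_j)e^{-\beta_jx}.$$
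Their equations (A.17)–(A.20) for $(A_1,A_2,x_1,x_2)$ state that $s(x_1)=v(x_2)=0$ and $\Lambda(x_1)=\Lambda(x_2)=1$. For small $\sigma$, their Proposition 2 applies and gives exactly one solution with $x_1<x_2$.

Differentiation gives $s'=e^{\alpha x}(1-\Lambda)/\rho$ and $v'=-e^x(1-\Lambda)/\rho$, together with
$$\tfrac12\sigma^2\Lambda''-m\Lambda'=\rho\Lambda,$$
$$\rho_\alpha s=\tfrac12\sigma^2s''-(m+\alpha\sigma^2)s'+(e^{\alpha x}-1)/\alpha,$$
$$(\rho-\mu)v=\tfrac12\sigma^2v''-(m+\sigma^2)v'+1-e^x .$$
Set $P_1=-\sigma^2\Lambda'(x_1)/(2\rho)$ and $P_2=\sigma^2\Lambda'(x_2)/(2\rho)$. Given $\Lambda(x_1)=\Lambda(x_2)=1$, these depend on the endpoints only through $w=x_2-x_1$. The conditions $s(x_1)=v(x_2)=0$ become $P_1=(e^{-\alpha x_1}-1)/\alpha$ and $P_2=1-e^{-x_2}$. The width is therefore the unique positive root of
$$\frac{\ln(1+\alpha P_1)}\alpha-\ln(1-P_2)-w=0. \tag{A.11}$$

*Step 2.* Put $w=\sigma^2k$ and write $\Lambda(x_1+wz)=1-2\rho kw\,h(z)$ for $z\in[0,1]$. Then
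$$h''-2mkh'=-1+2\rho kw\,h,\qquad h(0)=h(1)=0 .$$
We have $P_1=wh'(0)$ and $P_2=-wh'(1)$. Integrating the equation gives $P_1+P_2-w=-2\rho kw^2\int_0^1h$.

As $\sigma\to0$, $h$ converges in $C^1$, locally uniformly in $k$, to the solution of $h_0''-uh_0'=-1$ with the same boundary values, where $u=2\mu k$. Direct calculation gives
$$h_0'(0)=\chi(u),\qquad-h_0'(1)=1-\chi(u),\qquad\int_0^1h_0=\frac{1-2\chi(u)}{2u},$$
with the last expression read as $1/12$ at $u=0$. Hence the left side of (A.11), divided by $w^2/2$, converges locally uniformly to
$$F(k)=(1-\alpha)\chi(u)^2-4(\rho-\mu)k\int_0^1h_0 .$$

If $\mu=0$, then $F(k)=(1-\alpha)/4-\rho k/3$, which changes sign at $k^*=3(1-\alpha)/(4\rho)$.

If $\mu\ne0$, then $F$ is a nonzero multiple of $n\chi^2+2\chi-1$, where $n=(1-\alpha)\mu/(\rho-\mu)>-1$. This quadratic has the simple root $\chi=1/(1+\sqrt{1+n})$, which is the value in the proposition. The corresponding $u$ has the sign of $\mu$, so $F$ changes sign at $k^*=u/(2\mu)>0$.

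In both cases, the intermediate value theorem and uniqueness give $w/\sigma^2\to k^*$. By (A.10),
$$r_\sigma=\rho-\frac{(1-\alpha)m}{e^{2mw/\sigma^2}-1}.$$
Taking the limit proves both formulas. Q.E.D.

## B Economies Satisfying the Assumptions

Let $\xi^1,\dots,\xi^N$ be independent fractional Brownian motions with Hurst exponent $H$, or independent symmetric stable processes with index $1/H\in(1,2)$. Let $y_i$ depend only on $z_i$. Take it to be positive, continuous, periodic, and piecewise linear, with nonzero slopes and no kink at zero. For Brownian noise and a triangular wave, $Y^i$ is a Brownian motion reflected at two barriers. The conditions on incomes in Assumption 1 hold, as does Assumption 2.

To check Assumption 3, write $\xi^1_{t+h}=U+h^HW$, where $W$ is independent of $(U,\mathcal F_t,\xi^2)$ and has a fixed nondegenerate normal or symmetric stable law. In the fractional case this follows from the moving-average representation of Mandelbrot and Van Ness (1968). In the stable case it follows from independent increments.

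The density of $\varepsilon h^HW$ is unimodal and bounded by a constant times $1/(\varepsilon h^H)$. For $\varepsilon,h\le1$, the sum of its suprema over successive periods of $y_1$ obeys a bound of the same form. For any number $b$, the set $\{z_1:|a_1(z_1)-b|<\delta\}$ meets each period in a set of measure $O(\delta)$. Taking $b=v_1-v_2+a_2(Z_{t+h})$ gives
$$P\big(\|a(Z_{t+h})-v\|<\delta\mid\mathcal F_t\big)\lesssim\frac{\delta}{\varepsilon h^H}.$$
Assumption 3 follows with $\delta=c_0\varepsilon h^H$ and $c_0$ small.

## References

ALVAREZ, F., AND U. JERMANN (2000): "Efficiency, Equilibrium, and Asset Pricing with Risk of Default," *Econometrica*, 68(4), 775–797.

——— (2001): "Quantitative Asset Pricing Implications of Endogenous Solvency Constraints," *Review of Financial Studies*, 14(4), 1117–1151.

AUTRAN, A. (2026): "Singular Tracking of Fractional Brownian Motion under Proportional Costs," arXiv:2611.01727.

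CAI, J., M. ROSENBAUM, AND P. TANKOV (2017): "Asymptotic Lower Bounds for Optimal Tracking: A Linear Programming Approach," *Annals of Applied Probability*, 27(4), 2455–2514.

CHIEN, Y., AND H. LUSTIG (2010): "The Market Price of Aggregate Risk and the Wealth Distribution," *Review of Financial Studies*, 23(4), 1596–1650.

HARRISON, J. M. (1985): *Brownian Motion and Stochastic Flow Systems*. Wiley, New York.

KEHOE, T., AND D. LEVINE (1993): "Debt-Constrained Asset Markets," *Review of Economic Studies*, 60(4), 865–888.

KOMLÓS, J. (1967): "A Generalization of a Problem of Steinhaus," *Acta Mathematica Academiae Scientiarum Hungaricae*, 18, 217–229.

KRUEGER, D., AND H. UHLIG (2024): "Neoclassical Growth with Limited Commitment," PIER Working Paper 24-021.

MANDELBROT, B., AND J. VAN NESS (1968): "Fractional Brownian Motions, Fractional Noises and Applications," *SIAM Review*, 10(4), 422–437.

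MARCET, A., AND R. MARIMON (2019): "Recursive Contracts," *Econometrica*, 87(5), 1589–1631.

MIAO, J., AND Y. ZHANG (2015): "A Duality Approach to Continuous-Time Contracting Problems with Limited Commitment," *Journal of Economic Theory*, 159, 929–988.

ZERVOS, M. (n.d.): "Risk-Sharing with Two-Sided Commitment: A Continuous Time Version," seminar abstract, Imperial College London.
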